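\documentclass[10pt]{article}
\usepackage[a4paper,margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\wt}[1]{\langle #1\rangle}
\newcommand{\wn}[1]{\|#1\|_{[p]}}
\newcommand{\dist}{\operatorname{dist}}

\title{Rate Transfer without a Lyapunov Function:\\
Exact Convergence Exponents for Nonconvex Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We show that a stochastic approximation inherits the convergence rate of its
associated stochastic differential equation (SDE), even when that rate is
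produced by the noise and no Lyapunov inequality is available. For smooth
coefficients and nondegenerate noise, we compare the two mean-square errors
multiplicatively. For stepsizes $a/n$ the comparison is uniform over all
iterations and needs no contraction. We use it to find the unconditional
mean-square rate of stochastic gradient descent on Morse--Smale objectives. The
rate is $n^{-\min\{1,2a\mu,a\Lambda\}+o(1)}$, where $\mu$ is the least curvature
at a local minimizer and $\Lambda$ is the least total negative curvature at a
saddle. A nontransverse connection between saddles can change the exponent. In
an example with $\mu=\Lambda=1$, it moves the critical gain for the rate $1/n$
from $1$ to $(1+\sqrt3)/2$.
\end{abstract}
\noindent\textbf{Keywords:} Stochastic Approximation, Diffusion Approximation, Saddle Points

\section{Introduction}

A diffusion model of stochastic gradient descent (SGD) should predict how fast
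the algorithm converges. \citet{walton} proves that it does so when the rate of
the diffusion is certified by a Lyapunov function. We ask whether the
certificate is needed. Does the rate itself transfer, including a rate that the
diffusion owes to its noise?

The two objects are the recursion and the SDE
\[
X_{n+1}=X_n+\alpha_n\{b(X_n)+\varepsilon_{n+1}\},\qquad
dZ_t=b(Z_t)\,dt+\sqrt{\alpha(t)}\,\sigma(Z_t)\,dB_t .
\]
The noise $\varepsilon_{n+1}$ has conditional mean zero and covariance
$\sigma\sigma^\top(X_n)$. Iteration $n$ corresponds to time
$t_n=\sum_{k<n}\alpha_k$.

Walton assumes a generator inequality $\mathcal L_tV\le-\lambda V+g(t)$ for a
fixed smooth $V\ge0$, and his bound for the recursion replaces $g$ by
$g+C\alpha$. The added term is as large as the diffusion part of
$\mathcal L_tV$, so any help from the noise is lost. This matters as soon as
there is a saddle. Suppose that $b(z)=0$, $V(z)>0$, $\alpha(t)\to0$, and
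$\lambda>0$ is constant. The inequality at $z$ forces
$\liminf g\ge\lambda V(z)$, and the resulting bound does not tend to zero. The
SDE nevertheless leaves the saddle and converges at a definite rate.

We remove the generator inequality. Take $\alpha_n=a/(n+n_0)$, and let $V$ be a
squared distance or, more generally, any function with Lipschitz square root.
Under Assumption~\ref{ass}, Corollary~\ref{cor:harm} turns any estimate
\[
\textrm{SDE bound:}\qquad \E[V(Z_{t_n})\mid Z_0=x]\le r_n(1+|x|)^p
\]
into the estimate
\[
\textrm{SGD bound:}\qquad \E V(X_n)\le C\,(r_n+n^{-2+\epsilon}).
\]
The sequence $r_n$ is arbitrary and may be obtained by any method. Lower bounds
transfer as well.

Two applications show what this adds. The first is SGD on an objective with
nondegenerate critical points and set of local minimizers $\mathcal M$. If the
gradient flow is Morse--Smale, $X_0$ has full support and $n_0$ is large, then
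\[
\E\dist(X_n,\mathcal M)^2=n^{-\min\{1,\;2a\mu,\;a\Lambda\}+o(1)} .
\]
The exponents $1$ and $2a\mu$ are those of strongly convex SGD. The third comes
from the rare runs that are still near a saddle at iteration $n$. The second
application has an orbit joining two saddles of equal index. Its exponent is
$\min\{1,2a^2/(2a+1)\}$, which is predicted neither by the formula above nor by
the randomly initialized gradient flow.

\subsection{Related work}

The dependence of the rate on the gain $a$ goes back to \citet{chung}; see
\citet{mb} for strongly convex SGD. For nonconvex problems, \citet{pemantle} and
\citet{bd} prove that unstable equilibria are avoided almost surely. Rates are
known on the event of converging to, or staying near, a given minimizer
\citep{pelletier,mhkc}. There are also high-probability bounds for reaching an
approximate second-order stationary point \citep{flz}. These statements set
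aside the runs that linger at a saddle, whereas an unconditional mean-square
rate has to weigh them. We know of no earlier determination of that rate.

Finite-horizon diffusion approximations of SGD are given by \citet{lte} and
\citet{fdd}. Uniform-in-time weak approximations hold under strong convexity
\citep{feng,lw}; without it, \citet{lw} discuss horizons logarithmic in the
stepsize. \citet{kw} obtain strong Gaussian approximations, again for strongly
convex objectives. \citet{jo} transfer limiting distributions from an SDE to
zeroth-order SGD, using finite-horizon bounds in the bounded Lipschitz metric.
The errors in these comparisons are additive. An additive error incurred in the
first iterations hides an event whose probability later decays polynomially.

The closest work is \citet{walton}. His abstract restart theorem allows a
multiplicative defect in the finite-window comparison, but his verification
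from primitive conditions sets it to zero and uses only an additive one. Our
starting point is that nondegenerate noise makes the defect essentially
multiplicative. We keep his telescoping of backward functions, a device
familiar from \citet{tt}, and run it over the whole horizon. The analytic inputs
are the derivative formula of Bismut, in the form given by \citet{el}, and the
density bounds of \citet{dm}. Bounding the gradient of a positive solution by
the solution itself is an idea from heat kernel theory; see \citet{hamilton}
and \citet{atw}.

On the continuous side, the sum of the unstable eigenvalues is a known escape
rate. It appears in \citet{br} and \citet{kifer}, and in the spectrum of
Morse--Smale gradient flows computed by \citet{dr}. For constant small noise,
long exits from an equilibrium are studied by \citet{mikami} and \citet{bc}, and
the focusing effect of saddle connections by \citet{bakhtin}. Our noise decays
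exponentially in diffusion time, so we prove the SDE estimates that we need.

\section{The multiplicative transfer framework}

The transfer does not use a gradient structure. We therefore work with a
general drift $b$ until Section~\ref{sec:app}.

\subsection{Notation}

We write $|\cdot|$ for Euclidean and operator norms, and set
\[
\wt x=(1+|x|^2)^{1/2},\qquad \wn g=\sup_x\,\wt x^{-p}|g(x)| .
\]
Constants $c,C$ are positive and may vary between occurrences. The state space
is $\R^d$. Everything also applies on a flat torus, with $\wt x=1$ and with
functions lifted periodically to $\R^d$.

Let $\mathcal V$ be the class of $V\ge0$ such that $\sqrt V$ is $1$-Lipschitz and
$V(0)\le1$. Up to a constant factor, it contains the squared distance to any
set. If $f$ is bounded below with Lipschitz gradient, it likewise contains
$f-\inf f$ and $|\nabla f|^2$.

\subsection{The recursion and its SDE}

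The iterates are adapted to a filtration $(\F_n)$, the stepsizes are
deterministic, and
\[
\E[\varepsilon_{n+1}\mid\F_n]=0,\qquad
\E[\varepsilon_{n+1}\varepsilon_{n+1}^\top\mid\F_n]=\sigma\sigma^\top(X_n).
\]
The noise may be discrete, and its law may depend on the whole past. Put
$\alpha(t)=\alpha_n$ on $[t_n,t_{n+1})$. Let $Z^{s,x}$ solve the SDE from state
$x$ at time $s$, and let $P_{s,t}g(x)=\E g(Z_t^{s,x})$. The flow of
$\dot x=b(x)$ is denoted by $\phi_t$. The two errors to be compared are
\[
e_n^X=\{\E V(X_n)\}^{1/2},\qquad e_n^Z=\{\E P_{0,t_n}V(X_0)\}^{1/2}.
\]

\subsection{The transfer mechanism}

Fix $n$ and consider the backward function $u_t=P_{t,t_n}V$. We outline the
argument here and give the proofs in Appendices~\ref{app:A} and~\ref{app:B}.

\smallskip\noindent\emph{Relative derivatives.}
Differentiating through the flow bounds the derivatives of $u_t$ by
$e^{C(t_n-t)}$, which is what confines the usual comparison to a fixed window.
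One unit of diffusion time gives a different bound. Up to small losses, the
$j$th derivative of $u_t$ is at most $\alpha(t)^{-j/2}u_t$. This does not depend
on the horizon, and it is proportional to $u_t$.

\smallskip\noindent\emph{One-step comparison.}
The recursion and the SDE have matching means and covariances. Their one-step
difference on $u_t$ is therefore about $\alpha_k^{3/2}u_t$. These relative errors
are summable for harmonic stepsizes, however small $u_t$ becomes.

\smallskip\noindent\emph{The remainder.}
Unusually large noise leaves an additive remainder $\alpha(t)^N\wn{u_t}$, with
$N$ as large as we wish. We show that $\wn{u_t}\le Ce^{Ct}\wn{u_0}$. Harmonic
stepsizes decay exponentially in $t$, so the remainder is controlled by the SDE
error from time zero.

\section{Rate transfer under nondegenerate noise}

\subsection{Assumptions}

\begin{assumption}\label{ass}
\begin{enumerate}
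\item[(i)] The maps $b$ and $\sigma:\R^d\to\R^{d\times d}$ are smooth, and their
derivatives of each positive order are bounded. The matrices $\sigma$ and
$\sigma^{-1}$ are bounded.
\item[(ii)] For every $q$, we have $\E[|\varepsilon_{k+1}|^q\mid\F_k]\le C_q$ and
$M_q:=\sup_k\E\wt{X_k}^q<\infty$.
\item[(iii)] The stepsizes are nonincreasing, $\alpha_0\le1$,
$\sum_k\alpha_k=\infty$, and $\alpha(t)\le K\alpha(t+1)$ for some $K$.
\end{enumerate}
\end{assumption}

These conditions ask for more smoothness and more moments than \citet{walton},
and they add nondegeneracy. In return, nothing is assumed about the attractors
of $b$ or about the relation between $b$ and $V$.

\subsection{The multiplicative transfer theorem}

\begin{theorem}[Multiplicative Transfer Theorem]\label{thm:main}
Let Assumption~\ref{ass} hold, and fix $0<\beta<\theta<1/2$, $p\ge2$ and $N\ge1$.
For $V\in\mathcal V$ put
\[
\Gamma_n=\alpha_0^\beta+\sum_{k<n}\alpha_k^{1+\beta},\qquad
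\mathcal R_n=\alpha_n^{1-\theta}+\sup_{s\le t_n}\alpha(s)^N\wn{P_{s,t_n}V}^{1/2}.
\]
Then, for every $n$,
\[
e_n^X\le e^{C\Gamma_n}(e_n^Z+C\mathcal R_n),\qquad
e_n^Z\le e^{C\Gamma_n}(e_n^X+C\mathcal R_n).
\]
The constant $C$ depends only on $\beta,\theta,p,N$, on $b$ and $\sigma$, and on
the constants in Assumption~\ref{ass}.
\end{theorem}

For $\alpha_n=a/(n+n_0)^\vartheta$ with $2/3<\vartheta\le1$, we can choose
$\beta$ so that $\Gamma_n$ is bounded. Any SDE estimate
$\wn{P_{s,t_n}V}\le\alpha(s)^{-C}r_n$ then gives
$\E V(X_n)=O(r_n+\alpha_n^{2-2\theta})$.

\subsection{Harmonic stepsizes}

When $\vartheta=1$, no estimate for later starting times is required.

\begin{corollary}[Uniform transfer]\label{cor:harm}
In Theorem~\ref{thm:main}, let $\alpha_n=a/(n+n_0)$ with $n_0\ge\max\{a,1\}$.
Then, for every $n$ and $V\in\mathcal V$,
\begin{equation}\label{eq:harm}
|e_n^X-e_n^Z|\le C\Big\{\alpha_0^\beta\,e_n^Z
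+\alpha_0^N\wn{P_{0,t_n}V}^{1/2}+\alpha_n^{1-\theta}\Big\}.
\end{equation}
Here $C$ has the same dependence as before, and also depends on $a$, but not on
$n_0$. In particular,
\begin{equation}\label{eq:upper}
\E V(X_n)\le C\big\{\wn{P_{0,t_n}V}+\alpha_n^{2-2\theta}\big\}.
\end{equation}
\end{corollary}

On a torus, taking the supremum over deterministic initial states gives
\[
\sup_x e_n^X=\{1+O(n_0^{-\beta})\}\sup_x e_n^Z+O(\alpha_n^{1-\theta}),
\]
uniformly in $n$. Above the level $\alpha_n^{1-\theta}$, the worst-case errors of
the algorithm and of the SDE thus agree for every smooth drift, including
oscillating and chaotic ones.

\section{Applying the transfer to nonconvex SGD}\label{sec:app}

\subsection{How to use the theorem}

An application has three steps.
\begin{enumerate}
\item Bound the moments of the iterates.
\item Estimate the error of the SDE. Its densities and its smooth stochastic
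flow are available, although the recursion need have neither.
\item Apply Corollary~\ref{cor:harm}.
\end{enumerate}

\subsection{Objectives with saddles}\label{sec:morse}

Let $b=-\nabla f$ and $\alpha_n=a/(n+n_0)$, with $n_0\ge\max\{a,1\}$. Suppose that
the coefficients and the noise satisfy Assumption~\ref{ass}, and that $X_0$ has
moments of all orders. On $\R^d$, assume also that
$x^\top\nabla f(x)\ge c|x|^2$ for large $|x|$. Finally, let $f$ be a Morse
function, so that its critical points are nondegenerate and finite in number.

Let $\mathcal M$ be the set of local minimizers, and let $\mu$ be the least
Hessian eigenvalue over $\mathcal M$. We call the other critical points saddles,
local maxima included, and denote their set by $\mathcal S$. For $z\in\mathcal S$,
let $d_z$ be the number of negative eigenvalues of $\nabla^2f(z)$ and $\Lambda_z$
the sum of their absolute values. Define
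\begin{equation}\label{eq:Lambda}
\Lambda=\min_{z\in\mathcal S}\Lambda_z,\qquad
\Lambda_a=\min\sum_{i=1}^r\Big(\Lambda_{z_i}(\tau_i-\tau_{i-1})
-\frac{d_{z_i}\tau_{i-1}}{2a}\Big)_+ .
\end{equation}
The second minimum is over $r\ge1$, saddles with $f(z_1)>\dots>f(z_r)$, and
$0=\tau_0\le\dots\le\tau_r=1$. Both quantities are infinite if $\mathcal S$ is
empty. From the definition, $0<\Lambda_a\le\Lambda$ and
$a\Lambda_a\ge a\Lambda-d|\mathcal S|/2$.

The flow is \emph{Morse--Smale} if the unstable manifold $W^u(z)$ of each
critical point meets each stable manifold $W^s(z')$ transversally. This is
generic among gradient flows \citep{smale}.

\begin{theorem}[Mean-square exponent]\label{thm:morse}
In this setting, write $E_n=\E\dist(X_n,\mathcal M)^2$.
\begin{enumerate}
\item[(a)] We have $E_n\le n^{-\min\{1,2a\mu,a\Lambda_a\}+o(1)}$. If $2a\mu>1$ and
$a\Lambda_a>1$, then $E_n\asymp1/n$ for large $n$.
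\item[(b)] If the flow is Morse--Smale, then (a) holds with $\Lambda$ in place of
$\Lambda_a$.
\item[(c)] If $X_0$ has full support and $n_0$ is sufficiently large, then
$E_n\ge n^{-\min\{1,2a\mu,a\Lambda\}-o(1)}$.
\end{enumerate}
\end{theorem}

\noindent\emph{Moments.}
Taylor's formula and the condition at infinity give, for $q\ge2$ and small
$\alpha_k$,
\[
\E[\wt{X_{k+1}}^q\mid\F_k]\le(1-c\alpha_k)\wt{X_k}^q+C\alpha_k .
\]
This is the Foster--Lyapunov step of \citet{walton}. The finitely many earlier
steps cost a constant factor. Hence
\begin{equation}\label{eq:mom}
\E[\wt{X_k}^q\mid\F_m]\le C_q\wt{X_m}^q,\qquad k\ge m .
\end{equation}

\noindent\emph{SDE estimate.}
A diffusion that arrives near $z$ at time $s$ is spread over a distance at least
$\sqrt{\alpha(s)}\asymp e^{-s/(2a)}$ in each of the $d_z$ unstable directions.
Unstable volume then grows at rate $\Lambda_z$. The chance of remaining until
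time $t$ is therefore at most about
$\exp\{-\Lambda_z(t-s)+d_zs/(2a)\}$, which leads to $\Lambda_a$. Transversality
prevents the flow from focusing mass onto a stable manifold, and removes the
second term in the exponent. Appendix~\ref{app:C} proves these estimates.

\smallskip\noindent\emph{Transfer.}
The upper bounds follow from \eqref{eq:upper}. The lower bound uses
\eqref{eq:harm} from iteration $n^\kappa$, with $\kappa$ small. See
Appendix~\ref{app:D}.

\smallskip\noindent\emph{Discussion.}
Parts (b) and (c) give the exact exponent for Morse--Smale objectives. The usual
tuning rule $a>1/(2\mu)$ becomes $a>\max\{1/(2\mu),1/\Lambda\}$. The relevant
quantity is the sum of the negative curvatures at a saddle, although the
typical escape time depends only on the largest. Part (a) shows that, on every
Morse objective in this class, a large enough gain gives the rate $1/n$ without
conditioning.

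\subsection{A saddle connection}\label{sec:conn}

On the torus $(\R/2\pi\mathbb Z)^2$, let
\[
f(x_1,x_2)=(2-\cos x_2)\cos x_1 .
\]
There are four critical points, all with diagonal Hessian:
\[
\begin{array}{c|cccc}
\text{point}&(0,\pi)&(0,0)&(\pi,0)&(\pi,\pi)\\\hline
f&3&1&-1&-3\\
\text{Hessian}&(-3,-1)&(-1,1)&(1,-1)&(3,1)
\end{array}
\]
Thus $\mu=\Lambda=1$. The line $x_2=0$ is invariant and joins $(0,0)$ to
$(\pi,0)$, so the flow is not Morse--Smale.

\begin{theorem}[An exponent created by the noise]\label{thm:conn}
For this objective, let $a>1/2$, let $X_0$ have full support, and let $n_0$ be
sufficiently large. For any noise satisfying Assumption~\ref{ass},
\[
\E\dist(X_n,(\pi,\pi))^2=n^{-\min\{1,\;2a^2/(2a+1)\}+o(1)} .
\]
The error is $O(1/n)$ if $a>(1+\sqrt3)/2$, and it is not $O(1/n)$ if
$a<(1+\sqrt3)/2$.
\end{theorem}

\noindent\emph{Rate calculation.}
In \eqref{eq:Lambda}, take all three saddles and allow stays of length zero. The
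sum is
\[
4\tau_1+\Big(\tau_2-\tau_1-\frac{\tau_1}{2a}\Big)_+
+\Big(1-\tau_2-\frac{\tau_2}{2a}\Big)_+
\ge\tau_2+\Big(1-\tau_2-\frac{\tau_2}{2a}\Big)_+\ge\frac{2a}{2a+1}.
\]
Equality holds at $\tau_1=0$ and $\tau_2=2a/(2a+1)$. So $\Lambda_a=2a/(2a+1)$,
and Theorem~\ref{thm:morse}(a) gives the upper bounds. The lower bound is
proved in Appendix~\ref{app:D}.

\smallskip\noindent\emph{Discussion.}
A long stay at $(0,0)$ contracts $x_2$, and this prolongs the subsequent stay at
$(\pi,0)$. The noise stops the contraction at $|x_2|\approx\sqrt\alpha$. Without
noise there is no such floor, and the argument of Proposition~\ref{prop:low}
shows that the gradient flow from a uniform initial point has mean-square error
at least $n^{-a/2-o(1)}$ at time $t_n$. For $1/2<a<2$, SGD is therefore
polynomially faster than its own randomly initialized mean dynamics. The
example also shows that the bound in Theorem~\ref{thm:morse}(a) is attained with
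$\Lambda_a<\Lambda$.

\section{Conclusion and extensions}

With nondegenerate noise and harmonic stepsizes, an SDE rate transfers without
a Lyapunov function. The comparison is multiplicative, so it retains the rare
events that decide mean-square rates near saddles.

The factors $n^{o(1)}$ in Section~\ref{sec:app} leave open the logarithmic
behaviour at the critical gains. For a general Morse objective that is not
Morse--Smale, we have bounded the exponent but have not identified it. Degenerate
noise, as in stochastic Heavy Ball, would need hypoelliptic versions of
Lemmas~\ref{lem:der} and~\ref{lem:gauss} and is not covered here.

\appendix
\section{Estimates for the backward function}\label{app:A}

This appendix concerns only the SDE, under parts (i) and (iii) of
Assumption~\ref{ass}. Its solutions form a smooth stochastic flow. On intervals
of bounded length, the spatial derivatives of positive order have moments of
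all orders, uniformly in the starting point and time \citep{kunita}.

\begin{lemma}[Relative derivative bounds]\label{lem:der}
Let $0<s\le1$, $h=\alpha(t)$ and $\ell=\sqrt{hs}$. Let $g\ge0$ be continuous with
$\wn g<\infty$. Then $w=P_{t,t+s}g$ is smooth and, for any $\delta,N>0$,
\[
|\nabla^jw(x)|\le Ch^{-\delta}\ell^{-j}\big\{w(x)+h^N\wn g\wt x^p\big\},
\qquad j=1,2,3 .
\]
The constant does not depend on $t,s,x$ or $g$.
\end{lemma}

\begin{proof}
We first show, for $q>1$ and $j\ge0$, that
\begin{equation}\label{eq:Lq}
|\nabla^jP_{t,t+s}g|\le C_{j,q}\,\ell^{-j}(P_{t,t+s}|g|^q)^{1/q}.
\end{equation}
It suffices to treat smooth compactly supported $g$ of either sign. The general
case follows by applying the bound to differences of approximations.

The case $j=0$ is Jensen's inequality. For the induction, put $t'=t+s/2$ and
$\tilde g=P_{t',t+s}g$. The Bismut--Elworthy--Li formula \citep{el} gives
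\[
\nabla P_{t,t+s}g(x)=\E[\tilde g(Z_{t'}^{t,x})H(x)],\qquad
H(x)=\frac2s\int_t^{t'}\alpha(v)^{-1/2}
\{\sigma^{-1}(Z_v^{t,x})D_xZ_v^{t,x}\}^\top dB_v .
\]
By the Burkholder--Davis--Gundy inequality, $H$ and its derivatives in $x$ are
$O(\ell^{-1})$ in every $L^r$. Differentiate $j-1$ more times. Each term is a
product of $(\nabla^i\tilde g)(Z_{t'}^{t,x})$ with $i\le j-1$, derivatives of the
flow, and $H$ or one of its derivatives. By induction and the Markov property,
the first factor has $L^q$ norm at most
$C\ell^{-i}(P_{t,t+s}|g|^q(x))^{1/q}$. H\"older's inequality and $\ell\le1$ prove
\eqref{eq:Lq}.

Now take $\epsilon=\min\{\delta/N,1/2\}$ and $1/q=1-\epsilon/2$, and write
$P=P_{t,t+s}$. Interpolation and Young's inequality give
\[
(Pg^q)^{1/q}\le(Pg)^{1-\epsilon}(Pg^2)^{\epsilon/2}
\le h^{-N\epsilon}\{Pg+h^N(Pg^2)^{1/2}\}.
\]
Finally, $(Pg^2(x))^{1/2}\le C\wn g\wt x^p$.
\end{proof}

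We also use the following result of \citet[Theorem~1.1, with a single
block]{dm}; see also \citet{mpz}. Suppose that an SDE has coefficients that are
measurable in time and uniformly Lipschitz in space, and a bounded, uniformly
elliptic diffusion matrix. On a bounded time interval, its transition density
then has upper and lower Gaussian bounds centred on the flow of the drift. When
the drift vanishes at the origin, the constants depend only on the interval,
the dimension, and the Lipschitz and ellipticity bounds.

\begin{lemma}[Density bounds]\label{lem:gauss}
Let $1\le t-s\le4$ and $h=\alpha(s)$. The density $\pi$ of $Z_t^{s,x}$ satisfies
\[
C^{-1}h^{-d/2}e^{-C|y-\phi_{t-s}(x)|^2/h}\le\pi(y)
\le Ch^{-d/2}e^{-|y-\phi_{t-s}(x)|^2/(Ch)} .
\]
\end{lemma}

\begin{proof}
The process $h^{-1/2}\{Z_v^{s,x}-\phi_{v-s}(x)\}$ starts at the origin, and its
drift vanishes there. It satisfies the conditions above uniformly in $s$ and
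$x$, because $K^{-4}\le\alpha(v)/h\le1$.
\end{proof}

\begin{lemma}[Cost of a later start]\label{lem:restart}
Let $u_t=P_{t,T}V$ with $V\in\mathcal V$ and $p\ge2$. Then
$\wn{u_t}\le Ce^{Ct}\wn{u_0}$ for $0\le t\le T-1$, with $C$ independent of $T$
and $V$.
\end{lemma}

\begin{proof}
Let $t'\le t\le t'+1$ and $h=\alpha(t)$, and put
\[
Q=\sup_y\,\wt y^{-p}h^{-d/2}\int_{B(y,\sqrt h)}u_{t+1}.
\]
Cover $\R^d$ by balls of radius $\sqrt h$ with bounded overlap. The upper
density bound gives $\wn{u_t}\le CQ$. Next, given $y$, start the SDE at time
$t'$ from $x=\phi_{-(t+1-t')}(y)$. Its density at time $t+1$ is at least
$ch^{-d/2}$ on $B(y,\sqrt h)$, and $\wt x\le C\wt y$. Since $u\ge0$, we obtain
$Q\le C\wn{u_{t'}}$. Hence $\wn{u_t}\le C\wn{u_{t'}}$, and we iterate.
\end{proof}

\section{Proof of the Multiplicative Transfer Theorem}\label{app:B}

Fix $n$ and write $u_t=P_{t,t_n}V$. The smoothing in Lemma~\ref{lem:der} is weak
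near the terminal time, so we stop the comparison slightly early. Let $n'$ be
the largest index with $t_n-t_{n'}\ge\alpha_n^{1-2\theta}$, or $n'=0$ if there is
none. Put $\delta=(\theta-\beta)/4$ and, for $k<n'$,
\[
s_k=\min\{1,t_n-t_{k+1}\},\qquad
S_k=\sup\{\wn{u_t}:t_k\le t\le\min(t_k+2,t_n)\}.
\]
If $s_k<1$, then $\alpha_k\asymp\alpha_n$. Thus $s_k\ge c\alpha_k^{1-2\theta}$ in
all cases.

\begin{proposition}[Multiplicative one-step comparison]\label{prop:step}
For each $N'>0$ there are $C$ and $p'$ such that, for $k<n'$,
\[
\big|\E[u_{t_{k+1}}(X_{k+1})\mid\F_k]-u_{t_k}(X_k)\big|
\le\varrho_k\,u_{t_k}(X_k)+C\alpha_k^{N'}S_k\wt{X_k}^{p'},
\]
where $\varrho_k=\min\{1/2,\;C\alpha_k^{-4\delta}(\alpha_k/s_k)^{3/2}\}$.
\end{proposition}

\begin{proof}
Condition on $\F_k$. Write $x=X_k$, $h=\alpha_k$, $w=u_{t_{k+1}}$,
$\ell=\sqrt{hs_k}\ge ch^{1-\theta}$ and $\eta=h^{N'}S_k$. Both terms on the left
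are at most $CS_k\wt x^p$. With $p'=p+N'/\delta$, this proves the claim if $h$ is
bounded below or if $\wt x>h^{-\delta}$. We may therefore assume that $h$ is
small and $\wt x\le h^{-\delta}$.

\emph{Local bounds.}
Let $B$ be the ball of radius $h^{1-2\delta}$ about $x$. Lemma~\ref{lem:der},
with exponent $N'+p\delta$, gives
\begin{equation}\label{eq:local}
|\nabla^jw(y)|\le Ch^{-\delta}\ell^{-j}\{w(y)+\eta\},\qquad y\in B,\quad j=1,2,3.
\end{equation}
By the case $j=1$, the oscillation of $\log(w+\eta)$ on $B$ is at most
$Ch^{\theta-3\delta}\le C$. Hence the values of $w+\eta$ on $B$ are comparable.

\emph{Increments.}
Let $\xi=X_{k+1}-x$ and $\zeta=Z_{t_{k+1}}^{t_k,x}-x$. The Lipschitz bounds give
\[
\zeta=hb(x)+\sqrt h\,\sigma(x)(B_{t_{k+1}}-B_{t_k})+O(h^2\wt x)
\]
in every $L^q$. The sum of the first two terms has the same mean and covariance
as $\xi$. Therefore $\xi$ and $\zeta$ are $O(h^{1-\delta})$ in every $L^q$, and
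\[
|\E\xi-\E\zeta|\le Ch^{2-\delta},\qquad
|\E\xi\xi^\top-\E\zeta\zeta^\top|\le Ch^{3-2\delta}.
\]
In particular, $x+\xi$ and $x+\zeta$ lie outside $B$ with probability $O(h^q)$
for every $q$.

\emph{Expansion.}
Expand $w(x+\xi)$ and $w(x+\zeta)$ to second order at $x$. Inside $B$, bound the
remainder by \eqref{eq:local} with $j=3$. Outside $B$, both $w$ and its Taylor
polynomial are at most $Ch^{-C}S_k\wt\xi^p$ in absolute value, and likewise for
$\zeta$. By Cauchy--Schwarz, this part contributes at most $C\eta$. Thus
\[
|\E w(x+\xi)-\E w(x+\zeta)|
\le Ch^{-4\delta}\Big(\frac{h^2}{\ell}+\frac{h^3}{\ell^2}
+\frac{h^3}{\ell^3}\Big)\{w(x)+\eta\}+C\eta .
\]
Each of the three fractions is at most $(h/s_k)^{3/2}$. The whole coefficient is
$O(h^{3\theta-4\delta})$, so the cap $1/2$ in $\varrho_k$ is inactive for small
$h$. Finally, $\E w(x+\zeta)=u_{t_k}(x)$, and $x+\zeta\in B$ with probability at
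least $1/2$. Comparability on $B$ gives $w(x)+\eta\le C\{u_{t_k}(x)+\eta\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first sum the relative errors. The terms with $s_k=1$ contribute at most
$C\sum_{k<n}\alpha_k^{3/2-4\delta}$. The others contribute at most
\[
C\alpha_n^{-4\delta}\sum_{i\ge c\alpha_n^{-2\theta}}i^{-3/2}
\le C\alpha_n^{\theta-4\delta}=C\alpha_n^\beta .
\]
Hence $\sum_{k<n'}\varrho_k\le C\Gamma_n$.

Put $A_k=\E u_{t_k}(X_k)$, so that $A_0=(e_n^Z)^2$. Assumption~\ref{ass}(iii)
gives $\alpha_k^{2N}S_k\le C\mathcal R_n^2$. Proposition~\ref{prop:step} with
$N'=2N+2$, together with $M_{p'}<\infty$, yields
\[
|A_{k+1}-A_k|\le\varrho_kA_k+C\alpha_k^2\mathcal R_n^2 .
\]
Iterate in both directions, using $\varrho_k\le1/2$ and
$\sum_{k<n}\alpha_k^2\le\Gamma_n$. This gives
\begin{equation}\label{eq:tele}
A_{n'}\le e^{C\Gamma_n}(A_0+C\mathcal R_n^2),\qquad
A_0\le e^{C\Gamma_n}(A_{n'}+C\mathcal R_n^2).
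\end{equation}

The remaining interval has length at most $C\alpha_n^{1-2\theta}$, and its
stepsizes are at most $C\alpha_n$. By Gr\"onwall's inequality, $X_n$ and
$Z_{t_n}^{t_{n'},X_{n'}}$ are both within $C\alpha_n^{1-\theta}$ of
$\phi_{t_n-t_{n'}}(X_{n'})$ in $L^2$. Since $\sqrt V$ is $1$-Lipschitz,
$|e_n^X-A_{n'}^{1/2}|\le C\alpha_n^{1-\theta}$. Taking square roots in
\eqref{eq:tele} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:harm}]
Here $\alpha(s)\asymp\alpha_0e^{-s/a}$ and $\Gamma_n\le C\alpha_0^\beta$,
uniformly in $n_0$. We may increase $N$, since $\alpha_0\le1$. For $N$ large and
$s\le t_n-1$, Lemma~\ref{lem:restart} gives
$\alpha(s)^N\wn{u_s}^{1/2}\le C\alpha_0^N\wn{u_0}^{1/2}$. For $s>t_n-1$, we have
$\wn{u_s}\le C$ and $\alpha(s)^N\le C\alpha_n$. Theorem~\ref{thm:main} now gives
\eqref{eq:harm}. The bound \eqref{eq:upper} follows from
$(e_n^Z)^2\le M_p\wn{u_0}$.
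\end{proof}

\section{The SDE on a Morse objective}\label{app:C}

We work in the setting of Section~\ref{sec:morse}, with
$V=\dist(\cdot,\mathcal M)^2$. Constants may now depend on $n_0$, so that
$\alpha(t)\asymp e^{-t/a}$.

\subsection{The flow as a sequence of perturbed maps}

Let $\phi=\phi_1$ and $\psi_j(y)=Z_{j+1}^{j,y}$. The $\psi_j$ are independent
random diffeomorphisms. All estimates are uniform over translates of the
integer grid, so we treat the terminal time as a grid point.

Choose $R$ so that $y^\top\nabla f(y)\ge c|y|^2$ for $|y|\ge R$, and let $D$ be
the closed ball of radius $R+1$. Then $\phi(D)\subset\operatorname{int}D$. On a
torus, let $D$ be the whole space. Put $\omega_j=\|\psi_j-\phi\|_{C^1(D)}$.
Gr\"onwall's inequality shows that $\psi_j-\phi$ and its first two derivatives are
$O(\sqrt{\alpha(j)})$ in every $L^q$, uniformly in the spatial point. The
Sobolev embedding then gives
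\begin{equation}\label{eq:omega}
\|\omega_j\|_{L^q}\le C_q\sqrt{\alpha(j)} .
\end{equation}
The map $\phi$ contracts $(|y|-R)_+$ by a fixed factor. For $Z=Z^{0,x}$, it
follows that $\|(|Z_j|-R)_+\|_{L^q}\le C_q\wt xe^{-cj}$, with $c$ independent of
$q$. So for any $\delta,N>0$ there is a $p$ such that
\begin{equation}\label{eq:bad}
\Pp(Z_j\notin D\ \text{or}\ \omega_j>\delta)\le C\wt x^pe^{-Nj}.
\end{equation}

A \emph{$\delta$-map} is a diffeomorphism $\psi$ with
$\|\psi-\phi\|_{C^1(D)}\le\delta$. Let $U$ be a union of small open balls about
the local minimizers. For small $\delta$, every $\delta$-map sends $U$ into $U$
and $D$ into a fixed compact subset of $\operatorname{int}D$.

At a saddle $z$, use orthogonal coordinates $(y^u,y^s)$ along the unstable and
stable spaces $E^u,E^s$ of $D\phi(z)=e^{-\nabla^2f(z)}$. Let
$B_z=\{|y^u|,|y^s|\le\rho\}$. A \emph{horizontal disc} is the graph in $B_z$ of a
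$1$-Lipschitz function on $\{|y^u|\le\rho\}$. We measure it by projection to
$E^u$. Given $\epsilon>0$, take $\rho$ and then $\delta$ small. The graph
transform and the inclination lemma \citep[Section~6.2]{kh} give the following
facts for arbitrary sequences of $\delta$-maps.
\begin{enumerate}
\item[(H1)] If $G$ is a horizontal disc, so is its transform $\psi(G)\cap B_z$.
The Jacobian of $\psi$ on $G$ lies between $e^{\Lambda_z-\epsilon}$ and
$e^{\Lambda_z+\epsilon}$. Hence the part of $G$ that stays in $B_z$ for $i$ steps
has measure between $ce^{-(\Lambda_z+\epsilon)i}$ and
$Ce^{-(\Lambda_z-\epsilon)i}$.
\item[(H2)] After $i_0$ or more transforms, every horizontal disc is as close as
we wish to $W^u_{\rm loc}(z)$ in Lipschitz norm, provided that $i_0$ is large and
$\delta$ is small.
\item[(H3)] For $y\in B_z$, the function $\chi(y)=|y^u|-|y^s|$ satisfies
$\chi(\psi y)\ge\nu\chi(y)-2|\psi y-\phi y|$. Here $\nu>1$ depends only on
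$\nabla^2f(z)$.
\end{enumerate}
We take the boxes disjoint from one another and from $U$.

\subsection{Upper bounds}

\begin{lemma}[Volume under transversality]\label{lem:vol}
Suppose that the flow is Morse--Smale. Let $\Lambda'<\Lambda$, and let
$D'\subset\operatorname{int}D$ be compact. There are $\delta$ and $C$ such that
every composition $\Psi_m$ of $m$ $\delta$-maps satisfies
\[
\operatorname{Leb}\{y\in D':\Psi_m(y)\notin U\}\le Ce^{-\Lambda'm}.
\]
\end{lemma}

\begin{proof}
For a subspace $L$, call a set \emph{$(L,\delta)$-flat} if it is the graph of a
$\delta$-Lipschitz map from a Borel subset of $L$ to $L^\perp$. For
$y\in\operatorname{int}D$, call $(y,L)$ \emph{good} if there are $\delta$ and $C$
with the following property. For every $(L,\delta)$-flat
$G\subset B(y,\delta)$, every $m$ and every composition $\Psi_m$ of
$\delta$-maps, the set $G\setminus\Psi_m^{-1}(U)$ has $(\dim L)$-dimensional
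measure at most $Ce^{-\Lambda'm}$. We record three properties.
\begin{enumerate}
\item[(1)] Goodness is an open condition on $(y,L)$.
\item[(2)] If $(y,L')$ is good and $L'\subset L$, then $(y,L)$ is good. This is
Fubini's theorem.
\item[(3)] If $(\phi(y),D\phi(y)L)$ is good, so is $(y,L)$. Indeed, near $y$ the
derivative of a $\delta$-map is close to $D\phi(y)$. The map therefore takes flat
sets to flat sets and changes their measure by a bounded factor.
\end{enumerate}

Suppose that $(z,E^u)$ is good for a critical point $z$. Let $y\in W^s(z)$ and
$L+T_yW^s(z)=\R^d$. Choose $L'\subset L$ complementary to $T_yW^s(z)$. Then
$(\phi^i(y),D\phi^i(y)L')\to(z,E^u)$, so (1)--(3) show that $(y,L)$ is good.

We now prove by induction on $f(z)$ that every $(z,E^u)$ is good. At a minimizer
$E^u=\{0\}$, and the claim holds because $U$ is invariant. Let $z$ be a saddle.
Each $y\in W^u(z)\setminus\{z\}$ lies on the stable manifold of a lower critical
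point. By transversality and the preceding paragraph, $(y,T_yW^u(z))$ is good.
Cover the compact set $\phi(W^u_{\rm loc}(z))\setminus\operatorname{int}B_z$ by
finitely many of the corresponding balls. Take each ball so small that
$\phi(W^u_{\rm loc}(z))$ is flat in it with half the permitted slope.

Let $G\subset B(z,\delta)$ be $(E^u,\delta)$-flat, and extend it to a horizontal
disc. Fix $i_0$ large. If $\delta$ is small, no point of $G$ leaves $B_z$ within
$i_0$ steps. By (H2), the image of the points that first leave at any later step
is covered by the chosen balls, and it is flat in each of them. Take
$\epsilon<\Lambda_z-\Lambda'$ in (H1), and split $G$ according to the exit step.
The measure of $G\setminus\Psi_m^{-1}(U)$ is at most
\[
Ce^{-(\Lambda_z-\epsilon)m}
+C\sum_{i\le m}e^{-(\Lambda_z-\epsilon)i}e^{-\Lambda'(m-i)}\le Ce^{-\Lambda'm}.
\]
This completes the induction. Every point lies on a stable manifold, so every
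$(y,\R^d)$ is good. The lemma follows from the compactness of $D'$.
\end{proof}

\begin{proposition}[SDE upper bound]\label{prop:up}
Let $\Lambda_*=\Lambda$ if the flow is Morse--Smale, and $\Lambda_*=\Lambda_a$
otherwise. For $0<\mu'<\mu$ and $0<\Lambda'<\Lambda_*$, there is a $p$ such that
\[
\wn{P_{0,t}V}\le C\big(e^{-t/a}+e^{-2\mu't}+e^{-\Lambda't}\big).
\]
\end{proposition}

\begin{proof}
Fix $\mu''\in(\mu',\mu)$ and $\Lambda''\in(\Lambda',\Lambda_*)$. Take $U$ so small
that $\phi$ contracts $\sqrt V$ on $U$ by a factor strictly below $e^{-\mu''}$.
We first show, for small $\delta$ and some $C_1\ge\Lambda''$, that
\begin{equation}\label{eq:reg}
\sup_{y\in D}\Pp(Z_m^{j,y}\notin U,\ \omega_i\le\delta\ \text{for all }i\ge j)
\le Ce^{C_1j-\Lambda''m},\qquad j\le m .
\end{equation}

\emph{The Morse--Smale case.}
The density of $Z_{j+1}^{j,y}$ is at most $C\alpha(j)^{-d/2}$, and this variable
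is independent of the later maps. Condition on those maps and apply
Lemma~\ref{lem:vol}.

\emph{The general case.}
By Lemma~\ref{lem:gauss}, the density of $Z_{i+1}$ given $Z_i$ is at most
$C\alpha(i)^{-d_z/2}$ times a probability density in $y^s$. Apply (H1) to the
discs on which $y^s$ is constant. Whatever the state at time $i$, the
probability of staying in $B_z$ until time $i'$, with all intervening maps being
$\delta$-maps, is at most
\begin{equation}\label{eq:stay}
\min\big\{1,\;Ce^{d_zi/(2a)}e^{-(\Lambda_z-\epsilon)(i'-i)}\big\}.
\end{equation}

Next we describe the orbits of $\delta$-maps in $D\setminus U$. A step that
leaves a box $B_z$ starts a fixed distance from $z$, so it lowers $f$ by some
$c_0>0$. Choose much smaller neighbourhoods $B_z'$, such that $|f-f(z)|<c_0/4$
on $B_z'$ and on its image under any $\delta$-map. For small $\delta$, each step
from outside these neighbourhoods lowers $f$ by some $c_1>0$. Consider two
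successive visits to them, first to $B_z'$ and then to $B_{z'}'$. If the orbit
leaves $B_z$ in between, then $f(z')<f(z)-c_0/2$. Otherwise $z'=z$. Thus, apart
from a bounded number of steps, the orbit consists of stays $[j_l,j_l']$ in
boxes $B_{z_l}$ with $f(z_1)>\dots>f(z_r)$.

There are at most $Cm^C$ such itineraries between times $j$ and $m$. By the
Markov property and \eqref{eq:stay}, each has probability at most
\[
Ce^{\epsilon m}\exp\Big\{-\sum_l\Big(\Lambda_{z_l}(j_l'-j_l)
-\frac{d_{z_l}j_l}{2a}\Big)_+\Big\}.
\]
Extend the first stay back to time zero and close the gaps. This changes the sum
by $O(1+j)$, and the new sum is at least $m\Lambda_a$. If there is no stay, then
$m-j$ is bounded and \eqref{eq:reg} is trivial. Taking $\epsilon$ small proves
\eqref{eq:reg}.

\emph{Removing the condition on the maps.}
Let $J$ be the least $j$ such that $Z_j\in D$ and $\omega_i\le\delta$ for all
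$i\ge j$. It is finite by \eqref{eq:bad}. If $J=j\ge1$, then the event in
\eqref{eq:bad} occurs at index $j-1$, and that event is determined by time $j$.
Take $N>C_1$. The Markov property and \eqref{eq:reg} give
\[
\Pp(Z_m\notin U)\le C\wt x^p\sum_{j\ge0}e^{-Nj}e^{C_1j-\Lambda''m}
\le C\wt x^pe^{-\Lambda''m}.
\]
The terms with $j>m$ are covered because $C_1\ge\Lambda''$.

\emph{Second moments.}
From $y\in U$, we have $\E V(\psi_m(y))\le e^{-2\mu''}V(y)+C\alpha(m)$. From any
$y$, the same expectation is at most $C\wt y^2$. Also
$\|\wt{Z_m}\|_{L^q}\le C_q\wt x$. H\"older's inequality therefore gives
\[
\E V(Z_{m+1})\le e^{-2\mu''}\E V(Z_m)+Ce^{-m/a}+C\wt x^{p+2}e^{-\Lambda'm}.
\]
Iteration proves the proposition.
\end{proof}

\subsection{Lower bounds}

For a saddle, put $\gamma_z=\Lambda_z$. For a local minimizer, put
$\gamma_z=2\mu_z$, where $\mu_z$ is the least eigenvalue of $\nabla^2f(z)$.

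\begin{proposition}[SDE lower bound]\label{prop:low}
For each critical point $z$ there is a $\kappa_0>0$ with the following property.
For every $\epsilon>0$ there is a $c>0$ such that, for all large $s$,
\begin{equation}\label{eq:low}
P_{s,t}V(x)\ge c\,\alpha(s)\,e^{-(\gamma_z+\epsilon)t}
\qquad\text{if }|x-z|\le\sqrt{\alpha(s)}\text{ and }s\le\kappa_0t .
\end{equation}
In the example of Section~\ref{sec:conn}, with $a>1/2$ and $z=(0,0)$, this also
holds with $\gamma_z$ replaced by $2a/(2a+1)$.
\end{proposition}

\begin{proof}
It suffices to obtain $O(\epsilon)$ in place of $\epsilon$. Let $h=\alpha(s)$,
and let $j$ be a grid point in $[s+1,s+2]$. For each fixed $C$, the density of
$Z_j^{s,x}$ is at least $ch^{-d/2}$ on $B(z,C\sqrt h)$. By \eqref{eq:omega}, the
event
\[
\omega_i\le\min\{\delta,\alpha(i)^{1/2-\epsilon}\}\ \text{ for all }i\ge j,
\qquad\sum_{l\ge0}\nu^{-l}\omega_{j+l}\le C\sqrt h
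\]
has probability at least $1/2$ when $s$ and $C$ are large. At a minimizer we omit
the second condition. The event is independent of $Z_j$, and we condition on a
sequence of maps in it.

\emph{Saddles.}
Consider the points with $|y^s|\le\sqrt h$ that stay in $B_z$ from time $j$ to
time $m$, where $t/3\le m\le t$. By (H1), their volume is at least
$ch^{(d-d_z)/2}e^{-(\Lambda_z+\epsilon)m}$. By (H3), each of them satisfies
\[
\chi(y)\le\rho\,\nu^{-(m-j)}+2\sum_{l\ge0}\nu^{-l}\omega_{j+l}\le C\sqrt h,
\]
provided that $\kappa_0$ is small in terms of $\nu$ and $a$. These points thus
lie in $B(z,C\sqrt h)$, and $Z_j$ is one of them with probability at least
$ce^{-(\Lambda_z+\epsilon)m}$. Taking $m=t$ proves \eqref{eq:low}.

\emph{Minimizers.}
Let $E$ be the eigenspace of $\mu_z$. In a small invariant ball about $z$,
$\delta$-maps preserve the cone of differences $v$ with
$|v^{E^\perp}|\le|v^E|$. On this cone they multiply $|v^E|$ by at least
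$e^{-\mu_z-\epsilon}$. Fix a unit vector $v\in E$. For $y\in B(z,\sqrt h)$, the
orbits of $y$ and $y+\sqrt h\,v$ are at least $\sqrt h\,e^{-(\mu_z+\epsilon)t}$
apart at time $t$. The two values of $V$ then sum to at least
$\frac12he^{-2(\mu_z+\epsilon)t}$. Integrating over $y$ proves \eqref{eq:low}.

\emph{The saddle connection.}
Use the saddle argument at $(0,0)$ with $m=\lfloor\tau t\rfloor$, where
$1/2<\tau<1$. The stable coordinate is $x_2$, and the flow satisfies
$\dot x_2=-\cos x_1\sin x_2$. In a small box, $\phi$ therefore multiplies $|x_2|$
by at most $e^{-1+\epsilon}$. Since $a>1/2$, this contraction is faster than the
decay of $\alpha(i)^{1/2-\epsilon}$. So $|x_2|\le C\alpha(m)^{1/2-\epsilon}$ at
time $m$. Everywhere on the torus $|\dot x_2|\le|x_2|$. Hence, at time $t$,
\[
|x_2|\le C\exp\big\{(1-\tau)t-(\tfrac12-\epsilon)\tau t/a\big\}.
\]
This tends to zero for a choice of $\tau=2a/(2a+1)+O(\epsilon)$. The minimizer
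has $x_2=\pi$, so $V(Z_t)\ge1$ with probability at least
$ce^{-(1+\epsilon)\tau t}$.
\end{proof}

\section{Proofs of the SGD rates}\label{app:D}

\begin{proof}[Proof of Theorems~\ref{thm:morse} and~\ref{thm:conn}]
A constant multiple of $V$ lies in $\mathcal V$, and $e^{-t_n}\asymp n^{-a}$. By
\eqref{eq:mom}, Corollary~\ref{cor:harm} applies. It also applies conditionally
on $\F_m$, with $n_0+m$ in place of $n_0$. Its constants are then uniform in $m$
as long as $X_m$ lies in a fixed bounded set. We take $\theta=1/4$ and
$\beta=1/8$. The condition at infinity also gives $\wn{P_{s,t}V}\le C$ for all
$s\le t$.

\emph{Upper bounds.}
These follow from \eqref{eq:upper} and Proposition~\ref{prop:up}. If $2a\mu>1$
and $a\Lambda_*>1$, choose $2a\mu'>1$ and $a\Lambda'>1$ to obtain $O(1/n)$.

\emph{The lower bound $c/n$.}
Choose $m$ with $1\le t_n-t_m\le2$. The upper density bound gives
$P_{t_m,t_n}V\ge c\alpha_n$ everywhere. With probability at least $1/2$, the
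state $X_m$ lies in a fixed ball. On that event, the additive terms in
\eqref{eq:harm} are $o(\sqrt{\alpha_n})$. Hence $E_n\ge c/n$ for large $n$.

\emph{Staying at a critical point.}
Fix a critical point $z$ and let $\mathcal A_k=\{|X_k-z|\le\sqrt{\alpha_k}\}$.
Suppose that $1\le t_{k'}-t_k\le4$, and put
$W(x)=(\sqrt{\alpha_{k'}}-|x-z|)_+^2\in\mathcal V$. On $\mathcal A_k$, the lower
density bound gives $P_{t_k,t_{k'}}W(X_k)\ge c\alpha_k$. For $n_0$ large,
\eqref{eq:harm} then gives $\E[W(X_{k'})\mid\F_k]\ge c\alpha_k$. Consequently
$\Pp(\mathcal A_{k'}\mid\F_k)\ge c$ on $\mathcal A_k$. Full support gives
$\Pp(\mathcal A_0)>0$. Dividing $[0,t_m]$ into such windows, we obtain
\[
\Pp(\mathcal A_m)\ge c\,m^{-C_2}
\]
for all large $m$, with a fixed exponent $C_2$.

\emph{The remaining lower bounds.}
Let $\gamma$ be any of the exponents provided by Proposition~\ref{prop:low} at
$z$. In view of the bound $c/n$, we may assume that $a\gamma<1$. Fix small
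$\epsilon>0$ and $\kappa\in(0,\kappa_0)$, and let $m=\lceil n^\kappa\rceil$. Then
$t_m/t_n\to\kappa$. On $\mathcal A_m$, \eqref{eq:low} gives
\[
P_{t_m,t_n}V(X_m)\ge c\,n^{-\kappa-a(\gamma+\epsilon)}\ge c/n .
\]
Apply \eqref{eq:harm} from iteration $m$, with $N=1/\kappa$. The additive terms
are $O(n^{-3/4})$, which is negligible compared with the square root of this
bound. Therefore
\[
E_n\ge c\,n^{-(C_2+1)\kappa-a(\gamma+\epsilon)}
\]
for large $n$. Since $\kappa$ and $\epsilon$ are arbitrarily small,
$E_n\ge n^{-a\gamma-o(1)}$. The choices $\gamma=2\mu$ and $\gamma=\Lambda$ prove
Theorem~\ref{thm:morse}(c). The choice $\gamma=2a/(2a+1)$ proves the lower bound
in Theorem~\ref{thm:conn}. Finally, $2a^2/(2a+1)>1$ exactly when
$a>(1+\sqrt3)/2$.
\end{proof}

\end{document}
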